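\documentclass[twocolumn]{autart}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\mx}{\operatorname{mx}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\hd}[1]{\par\smallskip\noindent\textbf{#1}}

\begin{document}
\begin{frontmatter}

\title{Tracking Limits of Local Differential Privacy with Revealed Randomness in Distributed Online Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Stochastic quantization can give each agent $i$ in distributed online optimization $(0,\delta^i)$-local differential privacy over an infinite horizon. This guarantee is proved by adding up total variation bounds over the rounds. We observe that algorithms certified in this way can be run so that they stay private, with at most twice the budget, when all their random numbers are revealed. We call this open-coin privacy and determine its cost. On a scalar problem with independent binary data, every open-coin algorithm with budgets below one is, with positive probability, infinitely often at distance $\Omega(\ln^2t/t)$ from the current empirical minimizer. Its time-averaged mean square distance is $\Omega(\ln^3t/t^2)$. For budgets at most $1/2$, a quantized algorithm on any strongly connected digraph matches both bounds up to absolute constants. It attains the first rate almost surely for all smooth convex losses with bounded gradients, locally Lipschitz Hessians and a nondegenerate optimum. The lower bounds exceed the recently established optimal bounds for ordinary $(0,\delta)$-private continual counting by factors of $\sqrt{\ln t}$ and $\ln t$. Examples show that these factors disappear if the random numbers are secret or the data are known in advance.
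\end{abstract}

\end{frontmatter}

\section{Introduction}
In distributed online stochastic optimization, agents receive data one point at a time and jointly minimize the empirical risk of everything received so far. The minimizer $\theta_t^*$ of this risk is what a central processor holding all the data would report at time $t$. Its distance from the population optimum is sampling error, which exists with or without privacy. The distance from an agent's estimate to $\theta_t^*$, called the tracking error, therefore isolates what is lost to the network and to privacy protection.

Local differential privacy (LDP) protects the data of an agent against everyone who sees its messages. Chen and Wang \cite{CW1,CW2} combined exact convergence with a finite privacy budget over infinitely many iterations by injecting noise. The expected tracking error in \cite{CW1} is $\mathcal O(t^{-\beta})$ with $\beta<1$.

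The randomness of a quantizer can take the place of injected noise. Wang and Ba\c{s}ar \cite{WB} obtained $(0,\delta)$-privacy for each iteration in this way, and Liu et al. \cite{LKC} protected the initial state of a stable linear system for all time. Recently, Zhang et al. \cite{ZKMW} proposed a quantized online algorithm for directed graphs, with almost sure convergence and $(0,\delta^i)$-LDP over an infinite horizon. Their budget is the sum over all rounds of the sensitivity divided by the quantization stepsize. They also remark that quantization does not affect their convergence rates. They give no lower bound, so it is open how accurate any algorithm with a privacy proof of this kind can be.

For quadratic losses, tracking $\theta_t^*$ amounts to private continual counting \cite{DNPR,CSS}. Bairaktari et al. \cite{BDL} and Harrison and Leeman \cite{HL} recently found the optimal error of that problem. For $T$ bits and $(0,\delta)$-privacy with fixed $\delta\le1/4$, the maximum error is $\Theta(\ln^{3/2}T/\delta)$ and the mean square error is $\Theta(\ln^2T/\delta^2)$ \cite{HL}. Their larger bounds for pure privacy do not apply to the quantizers above, which have bounded error and are not purely private.

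Our starting point is that the argument of \cite{ZKMW} proves more than is stated there: its guarantee survives publication of the quantizer's random numbers. Stability under shared randomness is familiar from data deletion \cite{GGVZ} and replicable learning \cite{ILPS}. When all data are available at once, correlated sampling makes it equivalent to a total variation guarantee up to a factor of two \cite{KT,Bun}. Arguments that also apply offline, such as those of \cite{BDL,HL}, therefore cannot show that it has an extra cost. The closest result that does show a cost is due to Banihashem et al. \cite{Ban}. They proved that replicability errors accumulate linearly when unrelated statistical problems are posed one after another, each with fresh samples. In our setting all queries are known in advance and only one data point changes, so the accumulation must come from the different time scales on which that point matters.

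In this paper, we prove that this accumulation is unavoidable. We say that an algorithm is open-coin private if it is private with its random numbers revealed. The contributions are the following.

1) For every open-coin $(0,\delta^i)$-LDP algorithm with budgets below one, we prove tracking lower bounds on a scalar problem that satisfies the assumptions of \cite{ZKMW}. They are of order $\ln^2t/t$ pathwise, with positive probability, and $\ln^3t/t^2$ in time-averaged mean square. They allow arbitrary quantizers, memory and interaction, and they cover algorithms certified by summing per-round total variation bounds. For this class they improve on \cite{BDL,HL} by factors of $\sqrt{\ln t}$ and $\ln t$. The new ingredient is a multiscale pruning of flows on the hypercube.

2) Using only the quantizer of \cite{ZKMW}, we attain the pathwise rate almost surely on strongly connected digraphs, for smooth convex losses with bounded gradients, locally Lipschitz Hessians and a nondegenerate optimum. We attain the mean square rate on the scalar problem. For budgets at most $1/2$, the bounds agree up to absolute constants, including their dependence on the number of agents and on each budget.

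3) We show that the tracking error on the scalar problem can be $o(\ln^2t/t)$ with probability at most the smallest budget of the other agents, and that this value is attained. We also show that the lower bounds fail with secret random numbers or with advance knowledge of the data.

\hd{Notations.} We write $[m]=\{1,\dots,m\}$ and $y_+=\max\{y,0\}$. The Euclidean and spectral norms are $\|\cdot\|$, the $\ell_1$ norm is $\|\cdot\|_1$, and $\mathbf e_j$ is the $j$th basis vector. For a random variable, $\|X\|_{L^2}=(\E X^2)^{1/2}$. Total variation distance is denoted by TV, and a.s. stands for almost surely.

\section{Problem Formulation and Preliminaries}
\subsection{Distributed Online Stochastic Optimization}
There are $m\ge2$ agents, and agent $i$ receives $x_t^i\sim\Phi^i$ at time $t=1,2,\dots$. For $\theta\in\mathbb R^d$, the population risk is $F(\theta)=\frac1m\sum_i\E[l_i(\theta,x_1^i)]$. As in \cite{CW1,ZKMW}, the problem at time $t$ is
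\begin{equation}
\min_{\theta\in\mathbb R^d}F_t(\theta)=\frac1{mt}\sum_{i=1}^m\sum_{k=1}^t l_i(\theta,x_k^i). \label{erm}
\end{equation}
Its solution is denoted by $\theta_t^*$.

\hd{Assumption 1.} All data points are independent. For every $i$ and $x$, the function $l_i(\cdot,x)$ is convex, its gradient is $L$-Lipschitz, and $\|\nabla l_i(\cdot,x)\|_1\le d_l$.

\hd{Assumption 2.} $F$ has a minimizer $\theta^*$. On some ball around $\theta^*$, all $l_i(\cdot,x)$ have Hessians with a common Lipschitz constant. Moreover, $\nabla^2F(\theta^*)\succeq\mu I_d$ for some $\mu>0$.

\hd{Assumption 3.} The directed communication graph is strongly connected.

Assumptions 1 and 2 are stronger than the conditions on the losses in \cite{ZKMW}. Assumption 3 holds for the union of the two graphs used there, since their common root can reach, and be reached from, every agent.

The lower bound uses a single instance. Let $d=1$ and $\rho=d_l/\mu$, let the data be independent fair bits, and set
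\begin{equation}
l_i(\theta,x)=\begin{cases}\frac\mu2(\theta-\rho x)^2,&|\theta-\rho x|\le\rho,\\ d_l\big(|\theta-\rho x|-\frac\rho2\big),&\text{otherwise}.\end{cases} \label{hard}
\end{equation}
This loss is quadratic on $[0,\rho]$. It satisfies Assumptions 1 and 2 with $L=\mu$ and $\theta^*=\rho/2$, and
\begin{equation}
\theta_t^*=\frac\rho{mt}\sum_{i=1}^m\sum_{k=1}^tx_k^i. \label{mean}
\end{equation}

\subsection{Local Differential Privacy with Open Coins}
Let $\omega$ collect the random numbers of all agents. It is independent of the data. An \emph{algorithm} consists of measurable maps
\begin{equation}
q_t^i=M_t^i(x_{\le t}^i,q_{<t},\omega),\quad \theta_t^i=A_t^i(x_{\le t}^i,q_{\le t},\omega). \label{model}
\end{equation}
Here $q_t^i$ is the message of agent $i$ and lies in a countable set, $q_t=(q_t^1,\dots,q_t^m)$, and $\theta_t^i$ is an estimate that need not be transmitted. Since every agent may read every message, this model includes all communication graphs. Write $q(\mathcal D,\omega)$ for the infinite sequence of messages produced from the data $\mathcal D$.

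\hd{Definition 1 (Adjacency).} Two datasets are $i$-adjacent if they differ only in one data point of agent $i$.

\hd{Definition 2 (Open-coin LDP).} An algorithm is $(0,\delta^i)$-LDP for agent $i$ if the laws of $q(\mathcal D,\omega)$ and $q(\mathcal D',\omega)$ are within $\delta^i$ in TV for all $i$-adjacent $\mathcal D,\mathcal D'$. It is \emph{open-coin} $(0,\delta^i)$-LDP if this holds for the pairs $(\omega,q(\mathcal D,\omega))$ and $(\omega,q(\mathcal D',\omega))$.

An observer who knows $\omega$ can compute both candidate sequences. The open-coin property is therefore equivalent to
\begin{equation}
\Pb_\omega[q(\mathcal D,\omega)\ne q(\mathcal D',\omega)]\le\delta^i. \label{open}
\end{equation}

\subsection{Stochastic Quantizer and Per-Round Accounting}
The quantizer of \cite{LKC,ZKMW} with stepsize $w$ can be written coordinatewise as
\begin{equation}
Q_w(y)=w\lfloor y/w+U\rfloor, \label{quant}
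\end{equation}
where the dither $U$ has independent uniform entries in $[0,1)$. Given $y$, the entries of $Q_w(y)-y$ are independent and centered, and each lies in an interval of length $w$.

\hd{Lemma 1.} Suppose that agent $i$ sends only functions of earlier messages and vectors $Q_{w_r}(y_r)$, $r=1,2,\dots$, each with its own dither. Suppose that $y_r$ is a function of the agent's data, the earlier messages and data-independent initial values. Assume that each $i$-adjacent change of the data moves $y_r$ by at most $\Delta_r$ in $\ell_1$ norm, for all values of the other arguments, where $\sum_r\Delta_r/w_r\le\delta^i$. Then \eqref{open} holds.

\hd{Proof.} With a common dither, $\Pb[Q_w(y)\ne Q_w(y')]\le\|y-y'\|_1/w$. Run the algorithm on both datasets with the same $\omega$. The first round with a disagreement must contain a disagreement in some $Q_{w_r}(y_r)$. Its dither is independent of the earlier rounds, so this event has probability at most $\Delta_r/w_r$. Summing over $r$ proves the lemma.

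The privacy proof in \cite{ZKMW} consists of checking this hypothesis. The next lemma covers per-round accounting for any quantizer. It applies correlated sampling \cite{KT,AS} one round at a time.

\hd{Lemma 2.} Suppose that the messages at time $t$ are drawn independently from distributions $\mathsf K_t^i(\cdot\,|\,x_{\le t}^i,q_{<t})$, and that each estimate is a function of the local data and the messages. Assume that each $i$-adjacent change moves $\mathsf K_t^i$ by at most $\delta_t$ in TV for all $q_{<t}$, where $\sum_t\delta_t\le\delta^i<1$. Then there is an algorithm with the same joint law of data, messages and estimates that is open-coin $(0,2\delta^i/(1+\delta^i))$-LDP for every such $i$.

\hd{Proof.} For every round and agent, attach independent standard exponential variables $E_a$ to the possible messages $a$. To sample from $\mathsf K$, send the minimizer of $E_a/\mathsf K(a)$. Two distributions $\mathsf K,\mathsf K'$ that are positive at $a$ both select $a$ with probability
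\[
\Big(\sum_b\max\Big\{\frac{\mathsf K(b)}{\mathsf K(a)},\frac{\mathsf K'(b)}{\mathsf K'(a)}\Big\}\Big)^{-1}\ge\frac{\min\{\mathsf K(a),\mathsf K'(a)\}}{1+\mathrm{TV}(\mathsf K,\mathsf K')}.
\]
Hence two runs that agree before time $t$ also agree at time $t$ with conditional probability at least $(1-\delta_t)/(1+\delta_t)$. The function $\ln\frac{1+u}{1-u}$ is convex on $[0,1)$ and vanishes at zero, so it is superadditive. The runs therefore agree forever with probability at least $(1-\delta^i)/(1+\delta^i)$, as required.

\section{Optimal Tracking under Open-Coin Local Differential Privacy}
Fix an agent $p$ whose estimate is to be evaluated, and let all budgets lie in $(0,1)$. Define
\[
\Gamma_p=\frac{d_l}{\mu m}\Big(\sum_{i\ne p}\frac1{(\delta^i)^2}\Big)^{1/2},
\]
together with $\gamma=1-\max_{i\ne p}\delta^i$ and $\underline\delta=\min_{i\ne p}\delta^i$.

\subsection{Lower Bound}
\hd{Theorem 1.} There are absolute constants $c,C>0$ with the following property. On the instance \eqref{hard}, consider any algorithm \eqref{model} that is open-coin $(0,\delta^i)$-LDP for all $i\ne p$.

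a) If $T=8^h$ for an integer $h\ge C(\gamma^{-3/2}+\ln(1/\underline\delta))$, then
\begin{gather*}
\frac1T\sum_{t=T+1}^{2T}\E|\theta_t^p-\theta_t^*|^2\ge c\gamma^5\Gamma_p^2\frac{\ln^3T}{T^2},\\
\Pb\Big[\max_{T<t\le2T}|\theta_t^p-\theta_t^*|\ge c\gamma^3\Gamma_p\frac{\ln^2T}T\Big]\ge c\gamma.
\end{gather*}

b) With probability at least $c\gamma$,
\[
\limsup_{t\to\infty}\frac t{\ln^2t}|\theta_t^p-\theta_t^*|\ge c\gamma^3\Gamma_p.
\]

c) $\Pb\big[\,|\theta_t^p-\theta_t^*|=o(\ln^2t/t)\,\big]\le\underline\delta$.

\hd{Proof.} See Appendix.

\hd{Remark 1.} The idea is to flip one bit and record the delay until the messages first change. Different delays are disjoint events, so their probabilities sum to at most $\delta^i$. The main step shows that the sum of a block of data can be located accurately only through delays comparable to the length of the block, because shorter delays are discounted geometrically. Each of the order $\ln T$ time scales thus needs its own share of the budget. A typical scale contributes an error of order $\ln T/\delta^i$, and these errors add up.

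\hd{Remark 2.} By Lemma 1, Theorem 1 applies to the algorithm of \cite{ZKMW} whenever the budgets computed there are below one. It continues to apply after any change of stepsizes or update rule that preserves this privacy argument. By Lemma 2, the quantizer may be replaced as well. In that case $\gamma$ and $\Gamma_p$ decrease by at most a factor of two, and the bound in c) becomes $2\underline\delta/(1+\underline\delta)$.

\hd{Remark 3.} The case $m=2$ is a statement about continual counting. Let $\delta\le1/2$ and let $T$ be as in a). Every online integer-valued counter that satisfies \eqref{open} with budget $\delta$ has, on $2T$ random bits, expected maximum error $\Omega(\ln^2T/\delta)$ and mean square error $\Omega(\ln^3T/\delta^2)$. These are the orders found in \cite{BDL,HL} for \emph{pure} privacy, although such a counter need not be purely private with any finite parameter.

\subsection{A Matching Algorithm}
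Algorithm \ref{alg} combines the quantizer \eqref{quant} with two standard tools, tree aggregation \cite{DNPR,CSS} and the one-step Newton estimator \cite{vdV}. Its purpose is to show that Theorem 1 is tight. Unlike the algorithm of \cite{ZKMW}, it relays messages, and it uses $L$ and $d_l$ as parameters. Under Assumption 3, a relayed message reaches all agents in fewer than $m$ rounds. Write $g^i(\theta;B)=\sum_{k\in B}\nabla l_i(\theta,x_k^i)$.

\begin{algorithm}[htp]
\caption{Quantized Tracking of the Empirical Minimizer}\label{alg}
\textbf{Parameters:} $w^i=8d_l/\delta^i$, and an integer $n_0\ge1$ such that $mn^2\le2^n$ for all $n\ge n_0$.

\textbf{Initialization:} The common anchor is $z_{n_0}=0$. Every quantized vector is relayed to all agents.

\textbf{Iterations:} Epoch $n\ge n_0$ consists of the times in $(N,2N]$, where $N=2^n$. Agent $i$ acts as follows.

a) At time $N+1$, send $g^i(z_n;[N])$ quantized with stepsize $2(n+1)^{3/2}w^i$.

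b) At the end of each dyadic interval $B\subseteq(N,2N]$, send $g^i(z_n;B)$ quantized with stepsize $(n+1)w^i$.

c) At time $N+1$, for each $j\in[d]$, send
\[
N\big(g^i(z_n+\mathbf e_j/N;[N])-g^i(z_n;[N])\big)
\]
quantized with stepsize $8d^{3/2}L(n+1)^2/\delta^i$. The sum of these messages over all agents, divided by $mN$, is the $j$th column of $\Lambda_n$.

d) Set $y_0=0$. For $r=0,\dots,n^2-1$, at time $N+1+rm$, send $g^i(y_r;[N])$ quantized with stepsize $(n+1)^4w^i$. Obtain $y_{r+1}$ from $y_r$ by subtracting the sum of these messages divided by $LmN$. Set $z_{n+1}=y_{n^2}$.

\textbf{Output:} Let $s=t-m$ lie in epoch $n$. Partition $(N,s]$ into at most $n+1$ dyadic intervals. Agent $p$ forms $\hat g_s$ by adding to $g^p(z_n;[s])$ the other agents' messages from a) and their messages from b) for these intervals. It outputs
\[
\theta_t^p=z_n-\Lambda_n^{-1}\hat g_s/(ms),
\]
or zero when this expression is undefined.
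\end{algorithm}

\hd{Theorem 2.} Under Assumptions 1--3, the following statements hold.

1) Algorithm \ref{alg} is open-coin $(0,\delta^i)$-LDP for every $i$ over infinitely many iterations.

2) A.s., \eqref{erm} has a unique solution for all large $t$, and every agent $p$ satisfies
\[
\limsup_{t\to\infty}\frac t{\ln^2t}\|\theta_t^p-\theta_t^*\|\le63\,\Gamma_p.
\]

3) On the instance \eqref{hard}, omit c) and d) and use $z_n=\rho/2$ and $\Lambda_n=\mu$. Then 1) still holds, and
\[
\limsup_{t\to\infty}\frac{t^2}{\ln^3t}\E|\theta_t^p-\theta_t^*|^2\le250\,\Gamma_p^2.
\]

\hd{Proof.} 1) The points $z_n$ and $y_r$ are functions of earlier messages. With these fixed, changing one data point moves a gradient sum containing it by at most $2d_l$ in $\ell_1$ norm. It moves each vector in c) by at most $2\sqrt dL$. The point belongs to at most one epoch $n$, and to $n+1$ dyadic intervals of that epoch. The contributions of a)--d) to $\sum_r\Delta_r/w_r$ are thus at most $\delta^i/4$ times
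\[
\sum_{n\ge1}\frac1{2(n+1)^{3/2}},\quad1,\quad\sum_{n\ge1}\frac1{(n+1)^2},\quad\sum_{n\ge1}\frac{n^2}{(n+1)^4},
\]
respectively. Each of these numbers is at most one, so Lemma 1 applies.

2) Let $\epsilon_t=\sqrt{\ln t/t}$ and $\Lambda=\nabla^2F(\theta^*)$. All estimates in this part hold a.s. for large times. The sample gradients and Hessians at $\theta^*$ are bounded. Hoeffding's inequality, the Borel--Cantelli lemma and Assumption 2 therefore give $\|\nabla F_t(\theta^*)\|=\mathcal O(\epsilon_t)$ and, uniformly near $\theta^*$,
\begin{equation}
\|\nabla^2F_t(\theta)-\Lambda\|=\mathcal O(\epsilon_t+\|\theta-\theta^*\|). \label{hess}
\end{equation}
Hence the convex function $F_t$ is $\mu/2$-strongly convex on a ball of fixed radius $2r_0$ around $\theta^*$. It follows that $\theta_t^*$ exists, is unique, and satisfies $\|\theta_t^*-\theta^*\|=\mathcal O(\epsilon_t)$. Since $\|\nabla F_t(\theta_s^*)\|\le md_l/t$ for $s=t-m$, we also have $\|\theta_t^*-\theta_s^*\|=\mathcal O(1/t)$.

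Next, consider the anchors. By co-coercivity of $\nabla F_N$, the map $G(\theta)=\theta-\nabla F_N(\theta)/L$ is nonexpansive and
\[
\|G(\theta)-\theta_N^*\|^2\le\|\theta-\theta_N^*\|^2-\tfrac1L\langle\nabla F_N(\theta),\theta-\theta_N^*\rangle.
\]
Let $R=\|\theta^*\|+r_0$. Directional derivatives of $F_N$ increase along rays from $\theta_N^*$. So for $\|\theta-\theta_N^*\|\le R$, the inner product is at least $\frac{\mu r_0}{2R}\|\theta-\theta_N^*\|^2$. The exact iterates of $G$ from zero thus approach $\theta_N^*$ geometrically, with a ratio independent of $n$. By nonexpansiveness, quantization moves the last iterate in d) by $\mathcal O(n^6/N)$. Consequently $\|z_n-\theta^*\|=\mathcal O(\epsilon_N)$.

The quantization error in $\Lambda_n$ is $\mathcal O(n^2/N)$. From \eqref{hess} we now obtain $\Lambda_n=\Lambda+\mathcal O(\epsilon_N)$ and $\nabla F_s(z_n)=(\Lambda+\mathcal O(\epsilon_N))(z_n-\theta_s^*)$. Writing $\xi_s=\hat g_s-ms\nabla F_s(z_n)$ gives
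\begin{equation}
\theta_t^p-\theta_t^*=-\Lambda_n^{-1}\xi_s/(ms)+\mathcal O(\ln t/t). \label{newton}
\end{equation}
Given the data and $z_n$, the vector $\xi_s$ is a sum of independent quantization errors. Their squared stepsizes sum to at most
\[
\Sigma_n=5(n+1)^3\sum_{i\ne p}(w^i)^2=320(n+1)^3(m\mu\Gamma_p)^2.
\]
For each unit vector $v$, Hoeffding's inequality yields $\Pb[\langle v,\xi_s\rangle>\sqrt{\Sigma_n\ln s}]\le s^{-2}$. Applying the Borel--Cantelli lemma on a finite $1/2$-net of the sphere shows that $\|\xi_s\|\le2\sqrt{\Sigma_n\ln s}$ for all large $s$. The claim follows from \eqref{newton}, since $2\sqrt{320}(\ln2)^{-3/2}<63$.

3) Omitting messages only decreases the sum in 1). Here $\theta_t^p-\theta_s^*=-\xi_s/(\mu ms)$ exactly, $\E\xi_s^2\le\Sigma_n/4$, and $|\theta_t^*-\theta_s^*|\le\rho m/t$. Since $80(\ln2)^{-3}<250$, this completes the proof.

\hd{Remark 4.} If all budgets are at most $1/2$, then $\gamma\ge1/2$. Theorems 1 and 2 then identify $\Gamma_p\ln^2t/t$, up to an absolute constant, as the best almost sure tracking guarantee of open-coin algorithms over the class defined by Assumptions 1--3. Moreover, $\sqrt t\,(\theta_t^p-\theta_t^*)\to0$ a.s. for Algorithm \ref{alg}. Privacy by quantization thus need not cost anything at the statistical scale $t^{-1/2}$, and its unavoidable cost appears at the scale $\ln^2t/t$.

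\section{Examples}
The following examples show which parts of Theorem 1 cannot be relaxed. Each uses the instance \eqref{hard} on a complete graph.

\subsection{Secret Random Numbers}
Use the Gaussian version of the tree mechanism \cite{DNPR,CSS,HL}. For each $n\ge0$ and each dyadic interval $B\subseteq(2^n,2^{n+1}]$, agent $i$ adds independent Gaussian noise of variance $(n+1)/(\delta^i)^2$ to $\sum_{k\in B}x_k^i$ and sends the nearest integer. A bit in this epoch shifts $n+1$ sums by one. The standardized shift has length $\delta^i$, so the change in TV is at most $\delta^i/\sqrt{2\pi}$.

For $t$ in epoch $n$, the interval $(1,t]$ is a disjoint union of at most $2n+1$ such intervals. The estimated sum in \eqref{mean} thus has a Gaussian error of variance $\mathcal O(n^2)$, plus an error $\mathcal O(n)$ from rounding and from omitting the first data points. The tracking error is $\mathcal O(\ln^{3/2}t/t)$ a.s., and its mean square is $\mathcal O(\ln^2t/t^2)$. Hence Theorem 1 does not extend to ordinary $(0,\delta^i)$-LDP.

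\subsection{Advance Knowledge of the Data}
Suppose that each agent sees the data of an epoch when the epoch begins. It can then draw all the messages of the previous example for that epoch at once, using the sampler in the proof of Lemma 2. The errors have the same law as before. A bit affects at most one epoch, and it changes the messages with probability at most $2\delta^i/\sqrt{2\pi}<\delta^i$. Thus \eqref{open} holds. The extra factors in Theorem 1 are therefore caused by open coins and online arrival together.

\subsection{Spending the Budget on Disclosure}
Toss one common coin that shows heads with probability $\underline\delta$. On heads, all agents other than $p$ send their raw bits. Otherwise they stay silent. This algorithm satisfies \eqref{open}, and on heads agent $p$ knows $\theta_t^*$ exactly at all times. The bound in Theorem 1 c) is therefore attained.

\section{Conclusion}
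Adding total variation bounds over the rounds certifies a form of privacy that can withstand disclosure of all random numbers. We have shown that, for budgets at most $1/2$ and under Assumptions 1--3, its optimal almost sure tracking rate is $\Gamma_p\ln^2t/t$ up to an absolute constant. The ordinary stochastic quantizer suffices to reach this rate, and no other quantizer improves its order under the same accounting. Faster tracking requires a privacy proof that uses the secrecy of the random numbers.

\section*{Appendix}
Theorem 1 is proved in four steps. Step I concerns flows on the hypercube. Step II uses them to show that the sum of one agent's bits over a block remains uncertain. Step III combines the agents, and Step IV combines the time scales.

\emph{Step I: Pruning a flow.}

Direct each edge of $\{0,1\}^n$ towards the endpoint with more ones. A \emph{flow} is a map $f$ from the edges to $[0,1]$. Let $f_k(x)$ be its value on the edge at $x$ in direction $k$, so that $f_k$ does not depend on $x_k$. The net inflow at $x$ is
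\[
\dv f(x)=\sum_k(2x_k-1)f_k(x).
\]
Write $\partial_k\varphi=\varphi|_{x_k=1}-\varphi|_{x_k=0}$. For uniform $x$ and any function $\varphi$, averaging over $x_k$ gives
\begin{equation}
\sum_k\E[f_k\partial_k\varphi]=2\,\E[\varphi\dv f]. \label{parts}
\end{equation}
In particular, $\E[\dv f]=0$.

\hd{Lemma 3.} Let $f$ be a flow, $K$ a set of edges, $\kappa=2^{1-n}|K|$, and $\sigma$ a positive integer. There is a flow $g\le f$ that vanishes on $K$ and satisfies
\begin{gather*}
\sum_k\E[f_k-g_k]\le\sigma\kappa,\\
\|\dv g\|_{L^2}\le\|\dv f\|_{L^2}+\sqrt{n\kappa/\sigma}.
\end{gather*}

\hd{Proof.} By the flow decomposition theorem \cite{AMO}, a nonnegative flow on a finite acyclic digraph is a positive combination $f=\sum_Pa_P\mathbf 1_P$ of directed paths, each running from a vertex with negative net inflow to one with positive net inflow. The paths with an endpoint at $v$ then have total weight $|\dv f(v)|$. Since $f\le1$, we also have $\sum_Pa_P|P\cap K|\le|K|$.

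Number the edges of each path consecutively. For $e\in P$, let $\chi_P(e)=\min\{1,r/\sigma\}$, where $r$ is the distance in this numbering from $e$ to $P\cap K$. Take $\chi_P=1$ on $P$ if $P\cap K$ is empty, and $\chi_P=0$ off $P$. Then $g=\sum_Pa_P\chi_P$ is at most $f$ and vanishes on $K$.

Because $\sum_{r\in\mathbb Z}(1-|r|/\sigma)_+=\sigma$, we have $\sum_{e\in P}(1-\chi_P(e))\le\sigma|P\cap K|$. Hence $\sum_e(f(e)-g(e))\le\sigma|K|$. Multiplying by $2^{1-n}$ gives the first inequality.

For the second, define
\[
\nu(v)=\sum_Pa_P\,|\chi_P(e_{\rm in})-\chi_P(e_{\rm out})|,
\]
where the sum is over the paths having $v$ as an interior vertex, and $e_{\rm in},e_{\rm out}$ are their edges at $v$. Separating endpoints from interior vertices gives $|\dv g|\le|\dv f|+\nu$. Consecutive values of $\chi_P$ differ by at most $1/\sigma$, and the inflow at $v$ is at most $n$, so $\nu\le n/\sigma$.

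Along $P$, the function $\chi_P$ is monotone before the first edge of $K$ and after the last one, and unimodal between consecutive ones. Its total variation is thus at most $2|P\cap K|$. It follows that $\E\nu\le\kappa$, and so $\E\nu^2\le n\kappa/\sigma$. The triangle inequality proves the lemma.

\emph{Step II: One agent and one block.}

Let $T=8^h$. Split the window $(T,2T]$ into eight equal intervals, and continue recursively. The resulting intervals of length $8^\ell$ are the \emph{blocks of level $\ell$}.

Fix $i\ne p$. For $k$ in the window, let $\tau_k\in[k,\infty]$ be the first time at which any message changes when $x_k^i$ is flipped, with $\omega$ and all other data fixed. This time does not depend on the value of $x_k^i$. Say that $k$ is \emph{cut at level $\ell$} if $\tau_k\le2T$ and the smallest block containing $k$ and $\tau_k$ has level $\ell$. Let $\beta_{k,\ell}^i$ be the probability of this event. The events are disjoint for different $\ell$, so \eqref{open} gives
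\begin{equation}
\sum_{\ell=0}^h\beta_{k,\ell}^i\le\delta^i. \label{budget}
\end{equation}
Let $J$ be a block of level $j<h$ with parent $I$, and put $S_J^i=\sum_{k\in J}x_k^i$. For $\ell<j$, let $\beta_\ell$ be the average of $\beta_{k,\ell}^i$ over $k\in J$. Let $\beta_j$ be the average of $\beta_{k,j}^i+\beta_{k,j+1}^i$ over $k\in J$. Define
\begin{equation}
\alpha_J^i=2^{-j}+\sum_{\ell=0}^j2^{\ell-j}\beta_\ell. \label{alpha}
\end{equation}

\hd{Lemma 4.} Let $W$ consist of $\omega$ and all data other than $(x_k^i)_{k\in J}$. If $Y$ is a function of $W$ and of the messages up to the end of $I$, then for every $b\ge0$,
\[
\Pb[|S_J^i-Y|\le b]\le\delta^i+6\big((b+1)\alpha_J^i\big)^{2/3}.
\]

\hd{Proof.} Write $\alpha=\alpha_J^i$ and $u=(b+1)\alpha$. We may assume $u\le1$. Set $\lambda=u^{2/3}/\alpha$ and $\sigma_\ell=\lceil\lambda2^{\ell-j}\rceil$. In this proof, ``bits'' means the bits of agent $i$ in $J$.

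We construct a flow $f^B$ on $\{0,1\}^B$ for each block $B\subseteq J$, by induction on its level $\ell$. This flow may depend on $W$ and on the bits before $B$, but not on the bits after $B$.

Condition on $W$ and the bits before $B$. By \eqref{model}, the messages up to the end of $B$ are functions on $\{0,1\}^B$. When $B=J$, so are the messages up to the end of $I$. We can therefore define $K^B$ as the set of edges whose direction is cut at level $\ell$, or at level $j$ or $j+1$ when $B=J$. This is where online arrival is used.

If $\ell=0$, let $\tilde f^B=1$. Otherwise let $\tilde f_k^B=f_k^{B'}$, where $B'$ is the child of $B$ containing $k$. Apply Lemma 3 to $\tilde f^B$, $K^B$ and $\sigma_\ell$, and call the result $f^B$. Only finitely many inputs to Lemma 3 occur, so fixing one output for each makes the construction measurable. The quantity $\kappa^B=2^{1-|B|}|K^B|$ is the conditional expected number of edges of $K^B$ at a uniform vertex. Summing over the blocks of level $\ell$ in $J$ thus gives $\sum_B\E\kappa^B=|J|\beta_\ell$.

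Let $f=f^J$. Adding the losses in Lemma 3 over all blocks and using \eqref{budget}, we obtain
\begin{equation}
\frac1{|J|}\sum_{k\in J}\E[1-f_k]\le\sum_{\ell=0}^j\sigma_\ell\beta_\ell\le\delta^i+\lambda\alpha. \label{loss}
\end{equation}

Next let $V_\ell^2=\sum_B\E(\dv f^B)^2$, summed over the blocks of level $\ell$ in $J$, and let $V_{-1}^2=|J|$. For $\ell\ge1$ we have $\dv\tilde f^B=\sum_{B'}\dv f^{B'}$, with $B'$ ranging over the children of $B$. Each term has mean zero given $W$ and the bits before $B'$, and these variables determine the earlier terms. The terms are therefore orthogonal, and
\[
\sum_B\E(\dv\tilde f^B)^2=V_{\ell-1}^2.
\]
This also holds for $\ell=0$, where $\dv\tilde f^B=\pm1$. Lemma 3 and Minkowski's inequality now give
\[
V_\ell\le V_{\ell-1}+\sqrt{8^\ell|J|\beta_\ell/\sigma_\ell}.
\]
Since $|J|=8^j$ and $\sigma_\ell\ge\lambda2^{\ell-j}$, the Cauchy--Schwarz inequality yields
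\begin{align}
\frac{\|\dv f\|_{L^2}}{|J|}&\le8^{-j/2}+\frac1{\sqrt\lambda}\sum_{\ell=0}^j\sqrt{2^{\ell-j}}\sqrt{2^{\ell-j}\beta_\ell}\nonumber\\
&\le\alpha+\sqrt{2\alpha/\lambda}. \label{divb}
\end{align}

Finally, let $Z=S_J^i-Y$, and let $\varphi$ be $Z$ clipped to $[-b-1,b+1]$. If $f_k>0$, then $k$ is not cut at any level up to $j+1$. Flipping $x_k^i$ then changes no message up to the end of $I$, so $\partial_kZ=1$ and $\partial_k\varphi\ge\mathbf 1\{|Z|\le b\}$. In all cases,
\[
f_k\partial_k\varphi\ge\mathbf 1\{|Z|\le b\}-(1-f_k).
\]
Average over $k\in J$, and apply \eqref{parts} conditionally on $W$. With \eqref{loss} and \eqref{divb}, this gives
\begin{align*}
\Pb[|Z|\le b]&\le\delta^i+\lambda\alpha+2(b+1)\big(\alpha+\sqrt{2\alpha/\lambda}\big)\\
&=\delta^i+(1+2\sqrt2)u^{2/3}+2u.
\end{align*}
As $u\le1$, the right side is at most $\delta^i+6u^{2/3}$, which proves the lemma.

\emph{Step III: Combining the agents.}

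We will twice use the elementary fact that, for a random variable $X\in[0,1]$,
\begin{equation}
\E X\ge\eta\ \Longrightarrow\ \Pb[X\ge\eta/2]\ge\eta/2. \label{rev}
\end{equation}
Set
\[
b_J^i=\Big(\frac{(\gamma/12)^{3/2}}{\alpha_J^i}-1\Big)_+,\qquad b_J=\Big(\sum_{i\ne p}(b_J^i)^2\Big)^{1/2}.
\]
For every $Y$ allowed in Lemma 4,
\begin{equation}
\Pb[|S_J^i-Y|\ge b_J^i]\ge\gamma/2. \label{one}
\end{equation}
This follows from that lemma if $b_J^i>0$ and is trivial otherwise.

Let $\mathcal G_J$ be the $\sigma$-field generated by $\omega$, the messages up to the end of $I$, and all data other than the bits of the agents $i\ne p$ in $J$. We claim that every $\mathcal G_J$-measurable $Y$ satisfies
\begin{equation}
\Pb\Big[\Big|\sum_{i\ne p}S_J^i-Y\Big|\ge\frac{\sqrt\gamma\,b_J}8\Big]\ge\frac\gamma{50}. \label{many}
\end{equation}
We may assume $b_J>0$. By \eqref{model}, consistency with a given sequence of messages is a separate constraint on each agent's bits. This is the usual rectangle property of communication protocols. It implies that the sums $S_J^i$, $i\ne p$, are conditionally independent given $\mathcal G_J$.

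Using $\mathcal G_J$ and an independent auxiliary variable, draw a conditionally independent copy $(\tilde S^i)$ of $(S_J^i)$, and put $Z_i=S_J^i-\tilde S^i$. For each value of the auxiliary variable, $\tilde S^i$ is an admissible $Y$ in \eqref{one}. Hence $\Pb[|Z_i|\ge b_J^i]\ge\gamma/2$. Applying \eqref{rev} to $X=b_J^{-2}\sum_i(b_J^i)^2\mathbf 1\{|Z_i|\ge b_J^i\}$ gives
\[
\Pb\Big[\sum_iZ_i^2\ge\gamma b_J^2/4\Big]\ge\gamma/4.
\]
The law of $(Z_i)$ is unchanged when its entries are multiplied by independent uniform signs $\varepsilon_i$. For fixed $z$, we have $\E(\sum_i\varepsilon_iz_i)^4\le3\|z\|^4$, so the Paley--Zygmund inequality gives $\Pb[|\sum_i\varepsilon_iz_i|\ge\|z\|/2]\ge3/16$. Therefore
\[
\Pb\Big[\Big|\sum_iZ_i\Big|\ge\sqrt\gamma\,b_J/4\Big]\ge3\gamma/64.
\]
The sum $\sum_iZ_i$ is the difference of $\sum_iS_J^i-Y$ and $\sum_i\tilde S^i-Y$, which have the same law. Since $3/128>1/50$, this proves \eqref{many}.

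\emph{Step IV: Combining the time scales.}

Let $H=\lceil h/2\rceil$. Let $\mathcal J$ be the set of blocks that are the second child of their parent and have one of the $H$ levels $\lfloor h/2\rfloor,\dots,h-1$. The weights $\pi_J=8|J|/(TH)$ form a probability distribution on $\mathcal J$.

For fixed $k$ and $\ell$, the coefficients with which $\beta_{k,\ell}^i$ enters $|J|\alpha_J^i$ sum to at most $3$ over all blocks $J$ containing $k$. Thus \eqref{budget} gives
\begin{equation}
\sum_J\pi_J\alpha_J^i\le\frac{2^{1-\lfloor h/2\rfloor}+24\delta^i}H\le\frac{25\delta^i}H \label{avg}
\end{equation}
for $h$ as in a), provided $C$ is large enough. Increasing $C$ if necessary, Jensen's inequality gives an absolute constant $c_1>0$ such that
\[
\sum_J\pi_Jb_J^i\ge\frac{(\gamma/12)^{3/2}H}{25\delta^i}-1\ge\frac{c_1\gamma^{3/2}H}{\delta^i}.
\]
By the triangle inequality in $\mathbb R^{m-1}$,
\begin{equation}
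\bar b:=\sum_J\pi_Jb_J\ge c_1\gamma^{3/2}Hm\Gamma_p/\rho. \label{bbar}
\end{equation}

It remains to convert uncertainty about blocks into tracking error. For this we compare the blocks on either side of $J$ and telescope along the tree, a device taken from \cite{BDL,HL}. By \eqref{mean}, the scaled error is
\[
e_t:=\frac{mt}\rho(\theta_t^*-\theta_t^p)=\sum_{i=1}^m\sum_{k\le t}x_k^i-\frac{mt}\rho\theta_t^p.
\]
Let $\mx(B)$ and $\av(B)$ be the maximum and the average of $e_t$ over a block $B$. For $J\in\mathcal J$ with parent $I$, let $J^-$ and $J^+$ be the first and third children of $I$, and put
\[
D_J=\mx(J^+)-\mx(J^-),\quad D_J'=\av(J^+)-\av(J^-).
\]
For $t\in J^-$, the error $e_t$ is $\mathcal G_J$-measurable. For $t\in J^+$, so is $e_t-\sum_{i\ne p}S_J^i$. Both $D_J$ and $D_J'$ therefore have the form required in \eqref{many}.

With $B$ ranging over the children of $I$,
\begin{align*}
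\mx(I)-\tfrac18\textstyle\sum_B\mx(B)&\ge\tfrac18|D_J|,\\
\tfrac18\textstyle\sum_B\av(B)^2-\av(I)^2&\ge\tfrac1{16}(D_J')^2.
\end{align*}
The left sides are nonnegative for every block $I$ of positive level. Multiply them by $|I|/T$ and sum over all such blocks. The first sum telescopes to the maximum of $e_t$ over the window minus its average. The second telescopes to the variance of $e_t$ over the window. Hence
\begin{align}
\max_{T<t\le2T}|e_t|&\ge\frac H{16}\sum_J\pi_J|D_J|,\label{tmax}\\
\frac1T\sum_{t=T+1}^{2T}e_t^2&\ge\frac H{16}\sum_J\pi_J(D_J')^2.\label{tsq}
\end{align}
We can now prove the three statements.

a) By \eqref{many}, $\E(D_J')^2\ge\gamma^2b_J^2/3200$. By Jensen's inequality, the right side of \eqref{tsq} has expectation at least $H\gamma^2\bar b^2/51200$.

Next, apply \eqref{rev} to
\[
X=\bar b^{-1}\sum_J\pi_Jb_J\mathbf 1\{|D_J|\ge\sqrt\gamma\,b_J/8\},
\]
whose mean is at least $\gamma/50$. With probability at least $\gamma/100$, the right side of \eqref{tmax} is at least $H\gamma^{3/2}\bar b/12800$. Both claims now follow from \eqref{bbar}, since $|\theta_t^p-\theta_t^*|\ge\rho|e_t|/(2mT)$ in the window and $H\ge\ln T/(2\ln8)$.

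b) The event in a) has probability at least $c\gamma$ for every large $h$. With at least this probability, it occurs for infinitely many $h$. The claim follows because $t/\ln^2t$ is increasing for $t\ge8$.

c) Fix $i\ne p$ and $\eta\in(0,1)$. Let $G_h$ be the event that $|e_t|\le\eta^2H^2/16$ throughout the window. On $G_h$, \eqref{tmax} gives $\sum_J\pi_J|D_J|\le\eta^2H$. The blocks with $|D_J|\le\eta H$ then have total weight at least $1-\eta$.

Each $D_J$ equals $S_J^i-Y$ for some $Y$ allowed in Lemma 4. That lemma, concavity of $u^{2/3}$ and \eqref{avg} give, for large $h$,
\begin{align*}
(1-\eta)\Pb[G_h]&\le\sum_J\pi_J\Pb[|D_J|\le\eta H]\\
&\le\delta^i+6\big(25(\eta+1/H)\big)^{2/3}.
\end{align*}
If $|\theta_t^p-\theta_t^*|=o(\ln^2t/t)$, then $G_h$ occurs for all large $h$. By Fatou's lemma, this has probability at most $(\delta^i+6(25\eta)^{2/3})/(1-\eta)$. Letting $\eta\to0$ and minimizing over $i\ne p$ finishes the proof of Theorem 1.

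\end{document}
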